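\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}

\title{On adaptive credible intervals for arbitrary linear functionals\\ under minimal self-similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive credible intervals for linear functionals in the mildly ill-posed Gaussian sequence model. Szab\'o (2014) treated self-similar functionals of self-similar parameters, using intervals blown up by a large unspecified constant. We construct empirical Bayes intervals that need no blow-up and no self-similarity of the functional. Of the parameter we ask only that each window $[N,N^\lambda]$ contain one coefficient comparable to the side of the hyper-rectangle. For every functional the $95\%$ interval is asymptotically at most $1.96$ times as long as the minimax honest interval. We prove that every signal strength condition that permits honest adaptation implies ours. We also find the optimal rates for simultaneous coverage, which corrects the earlier statement.
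\end{abstract}

\section{Introduction}

A credible interval is a convenient error bar, but in an infinite dimensional model its frequentist meaning depends on the tuning of the prior. If the tuning is data driven there is a basic obstruction: in general no interval has uniform coverage over several smoothness classes and optimal length in each of them \cite{Low,CaiLow}. Some parameters have to be excluded. We determine which ones, for linear functionals over hyper-rectangles, and we construct credible intervals that are nearly as short as possible on what remains.

The usual restriction is self-similarity. It was used for pointwise intervals in \cite{PT}, for bands in \cite{GN,Bull,CCK} and for $\ell_2$-balls in \cite{NS}. Adaptive credible balls and bands were studied under conditions of this kind in \cite{SVZ,Ray,RS,SV}. Credible intervals for linear functionals in inverse problems were analysed in \cite{KVZ} for deterministic priors, and by Szab\'o \cite{Sz} for priors tuned by a shifted marginal likelihood estimator. The main theorem of \cite{Sz} assumes that every block $[N,\rho N]$ of the parameter carries a fixed fraction of the largest possible energy. It also assumes that the coefficients of the functional follow a power law over short blocks, and it multiplies the posterior interval by a sufficiently large constant.

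Our main result, Theorem~\ref{thm:main}, improves on this in four respects.
\begin{enumerate}
\item The functional is arbitrary, as long as it is finite on a hyper-rectangle rougher than those to which we adapt. Coverage is uniform in the functional.
\item The ordinary posterior interval is used, without a blow-up factor.
\item One large coefficient in each window $[N,N^\lambda]$ suffices. Thus only of order $\log\log N$ of the first $N$ coefficients need be non-zero. Theorem~\ref{thm:opt} shows that this condition is necessary.
\item The length is optimal up to a normal quantile, $1.96$ at level $95\%$. This factor does not depend on the functional, the operator, the regularity, the radius or the self-similarity constants.
\end{enumerate}
To achieve this we let the Gaussian prior depend on the functional, and we replace the marginal likelihood by another selection rule. We should also point out that Theorem 2 of \cite{Sz} asserts coverage tending to one, simultaneously over a class of functionals, at the rate for a single functional. No procedure has these properties (Theorem~\ref{thm:neg}). We therefore take coverage at a fixed level, for each functional, as the statement to be improved. Simultaneous coverage at the correct rates is obtained in Corollary~\ref{cor}.

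Several ingredients come from earlier work. Our condition is the sequence analogue of the one Bull \cite{Bull} introduced for wavelet bands over H\"older classes, and our regularity estimator is a variant of his. He also showed that bands cannot adapt if the window exponent tends to infinity; our necessity result concerns a single functional and all signal strength conditions. Armstrong \cite{Arm} found the dependence of the optimal band width on the self-similarity constant of \cite{GN}, and like him we obtain lower bounds by slightly perturbing the regularity. The theory of minimax linear estimators and intervals for a known convex class is due to Donoho \cite{Don}; see also \cite{AK}. The link between minimax linear estimation and Gaussian priors is classical for ellipsoids \cite{Li}, and Lemma~\ref{lem:prior} gives a version for hyper-rectangles. The normal inequality in Lemma~\ref{lem:normal} was found numerically by Kaplan and Liu \cite{KL}; we include a proof.

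Section~\ref{sec:main} describes the model, the functionals and the procedure, and then states the negative and the positive results. The proofs are in Sections~\ref{sec:pneg}--\ref{sec:pcor}. Three lemmas are collected in the Appendix.

\section{Main result}\label{sec:main}

In the singular basis of the operator, the inverse white noise model reads
\[
X_i=\kappa_i\theta_i+n^{-1/2}Z_i,\qquad C^{-1}i^{-p}\le\kappa_i\le Ci^{-p},\qquad i=1,2,\dots,
\]
with $p\ge0$, known $\kappa_i$ and independent standard normal $Z_i$. We work with
\[
Y_i=X_i/\kappa_i=\theta_i+\sigma_iZ_i,\qquad \sigma_i=1/(\kappa_i\sqrt n).
\]
The hyper-rectangle of regularity $\beta$ and squared radius $M$ is
\[
\Theta^\beta(M)=\{\theta:|\theta_i|\le a_i(\beta,M)\text{ for all }i\},\qquad a_i(\beta,M)=\sqrt M\,i^{-1/2-\beta}.
\]
We call $a=a(\beta,M)$ its envelope. The pair $(\beta,M)$ is unknown and lies in $\cH=(\beta_0,\beta_1)\times(0,\infty)$, where $0\le\beta_0<\beta_1\le\infty$.

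Operations on sequences are coordinatewise, and $\sgn0=1$. We write $\Phi$ for the standard normal distribution function, $\zeta_\gamma=\Phi^{-1}(1-\gamma)$, and $|I|$ for the length of an interval $I$. Throughout $0<\gamma\le0.08$, so that $\zeta_{\gamma/2}>\sqrt3$ and $\zeta_\gamma>1$.

\subsection{Linear functionals}

Let $\cL$ be the set of all non-zero functionals $L\theta=\sum_il_i\theta_i$ with
\[
\|L\|:=\sum_i|l_i|\,i^{-1/2-\beta_0}<\infty .
\]
This says only that $L$ is defined on $\Theta^{\beta_0}(1)$. The coefficients may be unbounded, lacunary or otherwise irregular. For a positive sequence $e$ with $\sum_i|l_i|e_i<\infty$ put
\begin{equation}\label{eq:r}
r_n^2(L,e)=\inf_u\Big\{\sum_iu_i^2\sigma_i^2+\Big(\sum_i|l_i-u_i|e_i\Big)^2\Big\}.
\end{equation}
This is the minimax risk of linear estimators of $L\theta$ over $\{\theta:|\theta_i|\le e_i\}$. When $e$ is known, $r_n(L,e)$ is also the order of the minimax length of a confidence interval \cite{Don}.

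The class $L_s^q(R)$ of \cite{Sz} consists of the functionals with
\[
R^{-2}j^{-1-2q}\le\sum_{i=j}^{j+K-1}l_i^2\le R^2j^{-1-2q}\qquad\text{for all }j>j_0 ,
\]
for fixed $K$ and $j_0$. Whenever we use this class we assume $-\beta_0<q<p$. It is then contained in $\cL$. Summation over blocks of length $K$ gives, for $L\in L_s^q(R)$ and $F\to\infty$,
\begin{equation}\label{eq:sums}
\sum_{i>F}|l_i|a_i\asymp\sqrt MF^{-\beta-q},\qquad
\sum_{i>F}\frac{a_i^2}{\sigma_i^2}\lesssim MnF^{-2\beta-2p},\qquad
\sum_{i\le F}l_i^2\sigma_i^2\lesssim\frac{F^{2p-2q}}n .
\end{equation}
Take $F=(Mn)^{1/(2\beta+2p)}$. Using $u_i=l_i1_{i\le F}$ in \eqref{eq:r}, and a small multiple of $\sgn(l_i)a_i1_{i>F}$ in Lemma~\ref{lem:prior}(b), we get
\begin{equation}\label{eq:rate}
r_n(L,a(\beta,M))\asymp M^{\frac{p-q}{2\beta+2p}}\,n^{-\frac{\beta+q}{2\beta+2p}} .
\end{equation}

\subsection{Bayesian approach}\label{sec:bayes}

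Fix $L\in\cL$ and a positive sequence $e$ with $\sum_i|l_i|e_i<\infty$. Define $b>0$ and weights $w_i\in(0,1]$ by
\begin{equation}\label{eq:w}
b=\sum_ie_i\Big(|l_i|-\frac{be_i}{\sigma_i^2}\Big)_+,\qquad
w_i=\min\Big\{1,\frac{be_i}{|l_i|\sigma_i^2}\Big\},
\end{equation}
with $w_i=1$ if $l_i=0$. The first equation has a unique root, because its right side is continuous and non-increasing in $b$, and positive at zero. Our prior is
\[
\bigotimes_iN\Big(0,\frac{w_i\sigma_i^2}{1-w_i}\Big),
\]
where infinite variance means the flat prior. Updating each coordinate gives the proper posterior $\bigotimes_iN(w_iY_i,w_i\sigma_i^2)$. Under it
\begin{equation}\label{eq:post}
L\theta\mid X\sim N\Big(\sum_il_iw_iY_i,\ s^2\Big),\qquad s^2=\sum_il_i^2w_i\sigma_i^2 .
\end{equation}
The reason for this choice is Lemma~\ref{lem:prior}. The posterior variance equals the maximal mean squared error of the posterior mean over $\{|\theta_i|\le e_i\}$, and both equal $r_n^2(L,e)$.

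We select $e$ from the data. Fix $\eta\in(0,1)$ and $\lambda>1$; these will be the self-similarity constants. Put
\[
k=\lceil\log n\rceil,\qquad T=(\log n)^2,\qquad U_i=\max\{|Y_i|,T\sigma_i\},
\]
and, with all indices ranging over integers,
\begin{equation}\label{eq:est}
\hat\beta+\frac12=\max_{2k\le N\le n}\ \min_{N\le i\le N^\lambda}\ \max_{j\le k}\ \frac{\log(\eta U_j/U_i)}{\log(i/j)},
\qquad \hat M=\max_{j\le k}U_j^2j^{1+2\hat\beta}.
\end{equation}
In words, we fit the radius to the first $k$ coefficients and take the roughest envelope that the $U_i$ still reach, up to the factor $\eta$, in every window. Let
\begin{equation}\label{eq:e}
e_i(\beta,M)=\max\Big\{a_i(\beta,M),\ \frac{a_i^2(\beta,M)}{\sigma_i\log n},\ f_i\Big\},\qquad f_i=n^{-1}i^{-1/2-\beta_0}.
\end{equation}
The second term protects the low frequencies, since $\hat M$ may underestimate $M$. The third makes the far tail independent of the estimates.

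Finally, set $\tilde\beta=\max\{\hat\beta,\beta_0\}$. Let $\widehat{L\theta}$ and $\hat s_n(L)$ be the mean and standard deviation in \eqref{eq:post} for $e=e(\tilde\beta,\hat M)$. The empirical Bayes credible interval is
\[
\hat C_n^L=\big[\widehat{L\theta}-\zeta_{\gamma/2}\hat s_n(L),\ \widehat{L\theta}+\zeta_{\gamma/2}\hat s_n(L)\big].
\]
It has posterior probability exactly $1-\gamma$. It uses no sample splitting and no upper bound on $\beta$ or $M$.

\subsection{Negative results}

A family of sets $\cS(\beta,M)\subset\Theta^\beta(M)$, $(\beta,M)\in\cH$, is called a \emph{signal strength condition} if it has the following two properties.
\begin{itemize}
\item[(S1)] If $\theta\in\cS(\beta,M)$ and $|\theta_i|\le|\theta_i'|\le a_i(\beta,M)$ for all $i$, then $\theta'\in\cS(\beta,M)$.
\item[(S2)] There is $c_0\in(0,1)$ with $c_0a(\beta,M)\in\cS(\beta,M)$ for all $(\beta,M)\in\cH$.
\end{itemize}
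The self-similar class of \cite{Sz} is
\[
\Theta_s^\beta(M)=\Big\{\theta\in\Theta^\beta(M):\sum_{N\le i\le\rho N}\theta_i^2\ge\varepsilon MN^{-2\beta}\text{ for all }N\ge N_0\Big\},
\]
with $\rho>1$. It satisfies (S1), and it satisfies (S2) if $\beta_1<\infty$ and $\varepsilon$ is small. The first theorem records what no such condition can deliver, even if $\beta$ and $M$ are known.

\begin{theorem}\label{thm:neg}
Let $\cS$ be a signal strength condition. Fix $(\beta,M)\in\cH$, suppose that $L_s^q(R)$ is non-empty, and let $d_n$ be positive numbers. All infima below are over $\theta\in\cS(\beta,M)$, and the $I_n$ are arbitrary data-dependent intervals.
\begin{itemize}
\item[(a)] If $L\in L_s^q(R)$ and $\inf_\theta\PP_\theta(L\theta\in I_n,\ |I_n|\le d_n)\to1$, then $d_nn^{(\beta+q)/(2\beta+2p)}\to\infty$.
\item[(b)] If $\liminf_n\inf_\theta\PP_\theta\big(L\theta\in I_n^L\text{ and }|I_n^L|\le d_n\text{ for all }L\in L_s^q(R)\big)>1/2$, then $d_n\gtrsim n^{-(\beta+q)/(1+2\beta+2p)}$.
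\item[(c)] Let $\beta>1/2$ and let $(\varphi_i)$ be the sine-cosine basis. If the hypothesis of (b) holds for the point evaluations $\theta(t)=\sum_i\theta_i\varphi_i(t)$, $t\in[0,1]$, in place of $L_s^q(R)$, then $d_n\gtrsim(\log n/n)^{(\beta-1/2)/(2\beta+2p)}$.
\end{itemize}
\end{theorem}

The proofs of (a) and (b) use only vertices of $\Theta^\beta(M)$, and these belong to $\Theta_s^\beta(M)$ whenever that set is non-empty. So Theorem 2 of \cite{Sz} and its corollary cannot hold as printed. The proof given there bounds a Gaussian variable by a fixed multiple of its standard deviation with probability tending to one.

\subsection{Weak self-similarity}

Fix an integer $N_0\ge2$. We call $\theta$ \emph{weakly self-similar} if it belongs to
\[
\Theta_w^\beta(M)=\Big\{\theta\in\Theta^\beta(M):\max_{N\le i\le N^\lambda}\frac{|\theta_i|}{a_i(\beta,M)}\ge\eta\text{ for all integers }N\ge N_0\Big\}.
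\]
This is a signal strength condition. Since $\sum_{i\ge N}a_i^2\le(1+1/(2\beta))MN^{-2\beta}$, it contains $\Theta_s^\beta(M)$ for every $\lambda>1$, provided $\eta^2\le\varepsilon/(1+1/(2\beta))$ and $N_0$ is large.

The new class is much larger. For $\lambda=2$ it contains the sequence that equals $a_i$ at the indices $i=2^{2^m}$ and vanishes elsewhere. For $\lambda=5$, $\eta=2^{-1/2-\beta}$ and suitable $M$ and $N_0$, it contains the sequence offered as a counterexample in Theorem 1 of \cite{Sz}, taken with $n_j=n_{j-1}^4$.

The cost of adaptation turns out to be that $a(\beta,M)$ is replaced by the envelope
\begin{equation}\label{eq:abar}
\bar a=a(\beta-\Delta_n,\eta^2M),\qquad \Delta_n=\frac{2\lambda(1+2\beta+2p)\log(1/\eta)}{\log n}.
\end{equation}

\begin{theorem}\label{thm:main}
For every compact $H\subset\cH$,
\begin{equation}\label{eq:cov}
\liminf_{n\to\infty}\ \inf_{L\in\cL}\ \inf_{(\beta,M)\in H}\ \inf_{\theta\in\Theta_w^\beta(M)}\PP_\theta\big(L\theta\in\hat C_n^L\big)\ge1-\gamma .
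\end{equation}
Moreover, there are a sequence $\epsilon_n\to0$ and a constant $c$ with the following property. For all large $n$, all $(\beta,M)\in H$ and all $\theta\in\Theta_w^\beta(M)$, with $\PP_\theta$-probability at least $1-2/n$,
\begin{equation}\label{eq:size}
\hat s_n(L)\le(1+\epsilon_n)\,r_n(L,\bar a)+\frac{2\|L\|}n\le c\Big(r_n\big(L,a(\beta,M)\big)+\frac{\|L\|}n\Big)\qquad\text{for all }L\in\cL .
\end{equation}
\end{theorem}

For fixed $L$ the term $\|L\|/n$ is negligible, because a single non-zero $l_i$ already makes $r_n\gtrsim n^{-1/2}$. Hence the length has the order attainable with $\beta$ and $M$ known. For $L\in L_s^q(R)$ this is the rate \eqref{eq:rate} claimed in \cite{Sz}.

The next theorem shows that the first bound in \eqref{eq:size} and the condition on $\theta$ are both essentially best possible. We call intervals $I_n$ \emph{honest over $\cS$ on $H$} if
\[
\liminf_n\inf_{(\beta,M)\in H}\inf_{\theta\in\cS(\beta,M)}\PP_\theta(L\theta\in I_n)\ge1-\gamma .
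\]

\begin{theorem}\label{thm:opt}
(i) Let $L\in\cL$, and let $I_n$ be honest over $\Theta_w$ on every compact $H\subset\cH$. Then for every $(\beta,M)\in\cH$ and $\delta>0$,
\[
\liminf_n\sup_{\theta\in\Theta_w^\beta(M)}\PP_\theta\big(|I_n|\ge(2-\delta)\,r_n(L,\bar a)\big)\ge\pi_\gamma:=2\Phi(\zeta_\gamma-1)-1>0 .
\]

(ii) Let $\cS$ be any signal strength condition and let $L\in L_s^q(R)$. The following are equivalent.
\begin{itemize}
\item[(A)] For every compact $H\subset\cH$ there are a constant $c$ and intervals $I_n$, honest over $\cS$ on $H$, such that $\PP_\theta(|I_n|\le cn^{-(\beta+q)/(2\beta+2p)})\to1$ uniformly in $(\beta,M)\in H$ and $\theta\in\cS(\beta,M)$.
\item[(B)] For every compact $H\subset\cH$ there are $\eta,\lambda,N_0$ such that $\cS(\beta,M)\subset\Theta_w^\beta(M)$ for all $(\beta,M)\in H$.
\end{itemize}
\end{theorem}

Both parts use that $M$, as well as $\beta$, is unknown. By (i), an honest competitor whose length is at most $d_n$ with probability tending to one, uniformly on $\Theta_w^\beta(M)$, has $d_n\ge(2-o(1))r_n(L,\bar a)$. Our interval then has length at most $(\zeta_{\gamma/2}+o(1))d_n$. For $L\in L_s^q(R)$, substituting \eqref{eq:abar} in \eqref{eq:rate} shows that the optimal length is of order
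\[
\eta^{-\nu}M^{\frac{p-q}{2\beta+2p}}\,n^{-\frac{\beta+q}{2\beta+2p}},\qquad
\nu=\frac{p-q}{\beta+p}\Big(2\lambda-1+\frac{\lambda}{\beta+p}\Big),
\]
as $n\to\infty$, with constants that do not depend on $\eta$, $\lambda$ or $M$.

Since $\gamma$ can be arbitrarily small in \eqref{eq:cov}, blowing up $\hat C_n^L$ by any $D_n\to\infty$ gives coverage tending to one. This matches Theorem~\ref{thm:neg}(a). The other two bounds of Theorem~\ref{thm:neg} are attained adaptively by projection estimators based on $\tilde\beta$.

\begin{corollary}\label{cor}
For every compact $H\subset\cH$ there is a constant $D$ such that the following hold with probability tending to one, uniformly in $(\beta,M)\in H$ and $\theta\in\Theta_w^\beta(M)$.
\begin{itemize}
\item[(a)] Let $j_0=0$ and $\hat J=\lceil n^{1/(1+2\tilde\beta+2p)}\rceil$. The intervals $\sum_{i\le\hat J}l_iY_i\pm D\hat J^{-\tilde\beta-q}$ contain $L\theta$ for all $L\in L_s^q(R)$, and their length is $O(n^{-(\beta+q)/(1+2\beta+2p)})$.
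\item[(b)] Let $\beta_0\ge1/2$, let $(\varphi_i)$ be the sine-cosine basis and $\hat J=\lceil(n/\log n)^{1/(2\tilde\beta+2p)}\rceil$. The band $\sum_{i\le\hat J}Y_i\varphi_i(t)\pm D\hat J^{1/2-\tilde\beta}$ contains $\theta(t)$ for all $t\in[0,1]$, and its width is $O((\log n/n)^{(\beta-1/2)/(2\beta+2p)})$.
\end{itemize}
\end{corollary}

\section{Proof of Theorem \ref{thm:neg}}\label{sec:pneg}

By (S1) and (S2), $\cS(\beta,M)$ contains every $\theta$ with $c_0a_i\le|\theta_i|\le a_i$ for all $i$. The Kullback--Leibler divergence between $\PP_\theta$ and $\PP_{\theta'}$ is $\|(\theta-\theta')/\sigma\|_2^2/2$.

(a) Fix $\delta>0$ and let $F=\delta n^{1/(2\beta+2p)}$. Put $\theta_i^\pm=a_i$ for $i\le F$ and $\theta_i^\pm=\pm\sgn(l_i)a_i$ for $i>F$. By \eqref{eq:sums}, $\|(\theta^+-\theta^-)/\sigma\|_2$ is bounded, so the two Gaussian laws are mutually contiguous. With $\PP_{\theta^+}$-probability tending to one, $I_n$ therefore contains both $L\theta^+$ and $L\theta^-$ and has length at most $d_n$. By \eqref{eq:sums} again, $\liminf_nd_nn^{(\beta+q)/(2\beta+2p)}\gtrsim\delta^{-\beta-q}$. Let $\delta\to0$.

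For (b) and (c) we use Fano's inequality \cite{Tsy}. Suppose $\theta^1,\dots,\theta^m\in\cS(\beta,M)$, with $m\to\infty$, have pairwise divergences at most $(\log m)/4$. Suppose also that each pair is separated by more than $d_n$ by one of the functionals under consideration. On the event in the statement, the true parameter is then the only $\theta^j$ compatible with the intervals for these finitely many functionals. It is thus identified with probability greater than $1/2$, whereas Fano's inequality bounds the average success probability by $1/4+o(1)$. So it suffices to find such families with separation of the asserted order.

(b) Fix $L\in L_s^q(R)$ and let $J=\lceil Dn^{1/(1+2\beta+2p)}\rceil$. Choosing one index from each block of length $K$, we find $S\subset(J,2J]$ with $|S|\asymp J$ and $|l_i|\gtrsim J^{-1/2-q}$ on $S$. The Varshamov--Gilbert bound \cite{Tsy} gives $m\ge2^{|S|/8}$ sign patterns on $S$ at mutual Hamming distance at least $|S|/8$. Apply them to the sequence $a$. The divergences are $O(D^{-1-2\beta-2p}|S|)$, which is small enough for large $D$. The class $L_s^q(R)$ is closed under sign changes of the $l_i$, so each pair is separated by a multiple of $J^{-\beta-q}$.

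(c) Here $\varphi_1=1$, $\varphi_{2i}(t)=\sqrt2\cos(2\pi it)$ and $\varphi_{2i+1}(t)=\sqrt2\sin(2\pi it)$. Let $m=J=\lceil D(n/\log n)^{1/(2\beta+2p)}\rceil$ and
\[
\theta_i^j=\tfrac12(1+c_0)a_i+\delta J^{-1/2-\beta}\varphi_i(j/J)\,1_{2J\le i<4J},\qquad j=1,\dots,J .
\]
For a small fixed $\delta$ these lie in $\cS(\beta,M)$. At the point $j'/J$ the $j$th perturbation takes the value $2\delta J^{1/2-\beta}1_{j=j'}$, which gives the separation. The divergences are $O(nJ^{-2\beta-2p})=O(D^{-2\beta-2p}\log n)$, again small enough for large $D$. \qed

\section{Proof of Theorem \ref{thm:main}}

In this section constants and $o(1)$ terms are uniform in $L\in\cL$, $(\beta,M)\in H$ and $\theta\in\Theta_w^\beta(M)$, and $n$ is large. Put $\tau=\log(1/\eta)$.

We first note a property of \eqref{eq:e}. For each compact $H'\subset\cH$ there is $A>1$ such that
\begin{equation}\label{eq:tail}
a_i(\beta',M')\le e_i(\beta',M')=f_i\qquad\text{for }i>n^A,\ (\beta',M')\in H'.
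\end{equation}
Indeed $a_i(\beta',M')/f_i=n\sqrt{M'}\,i^{\beta_0-\beta'}$ and $a_i(\beta',M')/\sigma_i\le C\sqrt{nM'/i}$. Use the coordinates $\xi=(\beta'\log n,\log M')$. From \eqref{eq:e} for $i\le n^A$, and \eqref{eq:tail} for $i>n^A$, we get on $H'$
\begin{equation}\label{eq:lip}
\sup_i|\log e_i(\xi)-\log e_i(\xi')|\le3A|\xi-\xi'| .
\end{equation}
All pairs $(\beta',M')$ used below will be seen to lie in one compact set $H'$.

\emph{Step 1: the estimators are nearly deterministic.}
Define $\beta^*$ and $M^*$ by \eqref{eq:est} with $U_i$ replaced by $U_i^*=\max\{|\theta_i|,T\sigma_i\}$. The event
\[
\Omega_n=\Big\{\max_{i\le n^\lambda}|Z_i|\le\sqrt{2(\lambda+1)\log n}\Big\}
\]
has probability at least $1-2/n$. On it, $|U_i/U_i^*-1|\le|Z_i|/T\lesssim(\log n)^{-3/2}$ for $i\le n^\lambda$. The denominators in \eqref{eq:est} are at least $\log2$. Hence $|\hat\beta-\beta^*|\lesssim(\log n)^{-3/2}$ and $|\log(\hat M/M^*)|\lesssim(\log n)^{-3/2}\log k$. For the corresponding points $\hat\xi$ and $\xi^*$ this gives
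\begin{equation}\label{eq:close}
|\hat\xi-\xi^*|\le\delta_n\quad\text{on }\Omega_n,\qquad\text{for a sequence }\delta_n\asymp(\log n)^{-1/2}.
\end{equation}

\emph{Step 2: location of $(\beta^*,M^*)$.}
Write $a^*=a(\beta^*,M^*)$ and $e^*=e(\beta^*,M^*)$. Then $a_i^*=\max_{j\le k}U_j^*(j/i)^{1/2+\beta^*}$. For $i>k$, the difference $\eta a_i^*-U_i^*$ therefore has the same sign as
\[
\max_{j\le k}\frac{\log(\eta U_j^*/U_i^*)}{\log(i/j)}-\Big(\beta^*+\frac12\Big).
\]
It follows that every window in \eqref{eq:est} contains an index with $\eta a_i^*\le U_i^*$, and that $\eta a_i^*\ge U_i^*$ throughout a maximizing window.

Let
\[
J=\Big\lfloor\Big(\frac{Mn}{C^2T^2}\Big)^{1/(1+2\beta+2p)}\Big\rfloor,\qquad N_1=\lfloor J^{1/\lambda}\rfloor .
\]
For $i\le J$ we have $a_i\ge T\sigma_i$, and so $U_i^*\le a_i$. Also $2k\le N_1\le n$ and $\Delta_n\log N_1=2\tau+o(1)$. Put $\Delta=\beta-\beta^*$ and
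\[
d(i)=\log(a_i^*/a_i)=\tfrac12\log(M^*/M)+\Delta\log i .
\]
We control $d$ at four indices.
\begin{enumerate}
\item At an index $j_1\le k$ that attains the maximum defining $M^*$, we have $a_{j_1}^*=U_{j_1}^*\le a_{j_1}$. So $d(j_1)\le0$.
\item There is $j_2\le N_0^\lambda\le k$ with $|\theta_{j_2}|\ge\eta a_{j_2}$. As $a_{j_2}^*\ge U_{j_2}^*$, we get $d(j_2)\ge-\tau$.
\item The window $[N_1,N_1^\lambda]$ contains $i_1$ with $\eta a_{i_1}^*\le U_{i_1}^*\le a_{i_1}$. So $d(i_1)\le\tau$.
\item A maximizing window contains $i_2\ge2k$ with $|\theta_{i_2}|\ge\eta a_{i_2}$. There $\eta a_{i_2}^*\ge U_{i_2}^*$, so $d(i_2)\ge0$ and $a_{i_2}^*\ge T\sigma_{i_2}$.
\end{enumerate}
Items 1 and 4 give $\Delta\ge0$. Item 3 then gives $d(N_1)\le\tau$. Together with items 1 and 2 this yields
\begin{equation}\label{eq:loc}
0\le\Delta\le\frac{2\tau}{\log(N_1/j_2)}=(1+o(1))\Delta_n,\qquad -\tau-o(1)\le\tfrac12\log(M^*/M)\le0 .
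\end{equation}
In particular the $\delta_n$-ball around $\xi^*$ and the pair $(\beta-\Delta_n,\eta^2M)$ lie in a fixed compact $H'\subset\cH$, and $\tilde\beta=\hat\beta$ on $\Omega_n$.

We claim that
\begin{equation}\label{eq:dom}
|\theta_i|\le a_i\le e_i^*\qquad\text{for all }i .
\end{equation}
For $i\ge i_2$ this follows from $d(i)\ge d(i_2)\ge0$. For $i<i_2$ we have $a_i^*/\sigma_i\ge C^{-2}a_{i_2}^*/\sigma_{i_2}\ge C^{-2}T$. Hence $e_i^*\ge C^{-2}a_i^*\log n$, and this exceeds $a_i$ because $d(i)\ge-\tau-o(1)$.

\emph{Step 3: size.}
Recall that $\log(\bar a_i/a_i)=-\tau+\Delta_n\log i$. For $N_1\le i\le n^A$, \eqref{eq:loc} gives
\[
d(i)\le\tau+(1+o(1))\Delta_n\log(i/N_1)=-\tau+\Delta_n\log i+o(1),
\]
that is, $a_i^*\le(1+o(1))\bar a_i$. We now check that every $i$ satisfies one of
\[
e_i^*\le(1+o(1))\bar a_i,\qquad \sigma_i\le2\bar a_i/\log n,\qquad e_i^*=f_i .
\]
If $i<N_1$, then $\bar a_i\ge\eta a_i\ge\eta T\sigma_i$, so the second holds. If $i>n^A$, the third holds by \eqref{eq:tail}. In between, either $e_i^*=a_i^*$ and the first holds, or $e_i^*=f_i$, or else $a_i^*>\sigma_i\log n$ and the second holds. Lemma~\ref{lem:prior}(d) gives
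\[
r_n(L,e^*)\le(1+o(1))\,r_n(L,\bar a)+\|L\|/n .
\]
By \eqref{eq:lip}, \eqref{eq:close} and Lemma~\ref{lem:prior}(a),(c),
\begin{equation}\label{eq:s}
\hat s_n(L)=(1+O(\delta_n))\,r_n(L,e^*)\qquad\text{on }\Omega_n .
\end{equation}
This proves the first inequality in \eqref{eq:size}. The second follows from Lemma~\ref{lem:prior}(d), since $\bar a_i\lesssim a_i$ for $i\le n^A$ and $\bar a_i\le f_i$ for $i>n^A$.

\emph{Step 4: coverage.}
Let $u_i(\xi)=l_iw_i$ be the coefficients of the posterior mean for the sequence $e(\xi)$. We mark the quantities of Lemma~\ref{lem:prior} by a star at $\xi^*$ and by a hat at $\hat\xi$. We show that
\begin{equation}\label{eq:centre}
\widehat{L\theta}-\sum_iu_i^*Y_i=\sum_i(\hat u_i-u_i^*)\sigma_iZ_i+\sum_i(\hat u_i-u_i^*)\theta_i=o_\PP(s^*).
\end{equation}
For $\xi,\xi'$ in the $\delta_n$-ball around $\xi^*$, Lemma~\ref{lem:prior}(c) and \eqref{eq:lip} give
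\begin{equation}\label{eq:ulip}
|u_i(\xi)-u_i(\xi')|\le c\,|\xi-\xi'|\,|u_i^*| .
\end{equation}

Consider the noise term first. By \eqref{eq:ulip}, the increments of $G_m(\xi)=\sum_{i\le m}(u_i(\xi)-u_i^*)\sigma_iZ_i$ have variance at most $c^2(s^*)^2|\xi-\xi'|^2$. Compare $G_m$ with the process $cs^*\langle\xi-\xi^*,g\rangle$, where $g$ is standard normal in $\mathbb R^2$. The Sudakov--Fernique inequality, symmetry and $G_m(\xi^*)=0$ give
\[
\EE\sup_{|\xi-\xi^*|\le\delta_n}|G_m(\xi)|\lesssim\delta_ns^*,\qquad\text{uniformly in }m .
\]
Since $\hat\xi$ depends on finitely many observations, conditioning on these shows that $G_m(\hat\xi)$ converges almost surely on $\Omega_n$. By Fatou's lemma, the absolute value of the noise term has expectation $O(\delta_ns^*)$ on $\Omega_n$.

By \eqref{eq:dom}, the other term is bounded in absolute value by $Q=\sum_i|\hat u_i-u_i^*|e_i^*$. We bound $Q$ on $\Omega_n$ in two ways. By Lemma~\ref{lem:prior}(a),(c),
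\[
Q\le\sum_i|l_i-\hat u_i|e_i^*+b^*\le3b^* .
\]
Next, if $\hat u_i\ne u_i^*$, then one of $\hat w_i$ and $w_i^*$ is less than one. By Lemma~\ref{lem:prior}(c) this forces $b^*e_i^*/(|l_i|\sigma_i^2)\le2$, and hence $e_i^*\le2|u_i^*|\sigma_i^2/b^*$. With \eqref{eq:ulip} we get
\[
Q\le2c\,\delta_n(v^*)^2/b^* .
\]
Multiplying the two bounds gives $Q\lesssim\delta_n^{1/2}s^*$. This proves \eqref{eq:centre}.

Finally, $\sum_iu_i^*Y_i-L\theta$ is normal with variance $(v^*)^2$. Its mean is at most $b^*$ in absolute value, by \eqref{eq:dom}. So its second moment is at most $(s^*)^2$. For any $\zeta\in[\sqrt3,\zeta_{\gamma/2})$, relations \eqref{eq:s} and \eqref{eq:centre} and Lemma~\ref{lem:normal} yield
\[
\PP_\theta(L\theta\in\hat C_n^L)\ge\PP_\theta\Big(\Big|\sum_iu_i^*Y_i-L\theta\Big|\le\zeta s^*\Big)-o(1)\ge2\Phi(\zeta)-1-o(1).
\]
Letting $\zeta\uparrow\zeta_{\gamma/2}$ proves \eqref{eq:cov}. \qed

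\section{Proof of Theorem \ref{thm:opt}}

(i) Fix $\eta'\in(\eta,1)$ and $c\in(\eta/\eta',1)$. Put
\[
N_1=\Big\lceil(n\log n)^{\frac1{\lambda(1+2\beta+2p)}}\Big\rceil,\qquad
\Delta'=\frac{2\log(1/\eta')}{\log N_1},\qquad a'=a(\beta-\Delta',\eta'^2M).
\]
Then $a_i'/a_i=\eta'i^{\Delta'}$, which lies in $[\eta',1/\eta']$ for $i\le N_1$. Let $S=\{2^m\lfloor N_1^\lambda\rfloor:m\ge0\}$. For large $n$ we have $\min S>N_1$, and every window $[N,N^\lambda]$ with $N>N_1$ meets $S$, because it contains either $\min S$ or $[N,2N]$ with $N>\min S$. Moreover
\begin{equation}\label{eq:vis}
\max_{i\le N_1}\frac{\sigma_i^2}{a_i'^2}\lesssim\frac{(n\log n)^{1/\lambda}}n\to0,\qquad
\sum_{i\in S}\frac{a_i^2+a_i'^2}{\sigma_i^2}\lesssim\frac1{\log n}\to0 .
\end{equation}
For the second bound note that the series is dominated by a geometric one, and that $a_i'/a_i$ is bounded at $i=\min S$.

Let $h$ be the maximizer in Lemma~\ref{lem:prior}(b) for $e=a'$. Thus $Lh=r_n(L,a')$, $\|h/\sigma\|_2\le1$ and $|h_i|\le\min\{\sigma_i,a_i'\}$. Define
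\[
\theta_i^0=\begin{cases}c\min\{a_i,a_i'\},&i\le N_1,\\ a_i,&i\in S,\\ 0,&\text{otherwise},\end{cases}
\qquad
\theta_i^\pm=\begin{cases}\theta_i^0\pm h_i,&i\notin S,\\ \pm\sgn(l_i)a_i',&i\in S.\end{cases}
\]
For $i\le N_1$, both $\theta_i^0/a_i$ and $\theta_i^0/a_i'$ lie in $[c\eta',c]\subset(\eta,1)$, while $h_i/a_i'\to0$ uniformly by \eqref{eq:vis}. So for large $n$,
\[
\theta^0\in\Theta_w^\beta(M),\qquad\theta^\pm\in\Theta_w^{\beta-\Delta'}(\eta'^2M).
\]
By \eqref{eq:vis}, $\|(\theta^\pm-\theta^0)/\sigma\|_2\le1+o(1)$. Also $L\theta^+-L\theta^-\ge2Lh$. Lemma~\ref{lem:three} gives
\[
\PP_{\theta^0}\big(|I_n|\ge2r_n(L,a')\big)\ge\pi_\gamma-o(1).
\]

It remains to compare $a'$ with $\bar a$. By \eqref{eq:tail} there is $A$, independent of $\eta'$, with $\bar a_i\le f_i$ for $i>n^A$. We have $\Delta'/\Delta_n\to\log\eta'/\log\eta$. Given $\delta'>0$, we can therefore take $\eta'$ so close to $\eta$ that $\bar a_i\le(1+\delta')a_i'$ for all $i\le n^A$ and large $n$. Lemma~\ref{lem:prior}(d) gives $r_n(L,\bar a)\le(1+\delta')r_n(L,a')+\|L\|/n$. Since $r_n(L,\bar a)\gtrsim n^{-1/2}$, part (i) follows.

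\medskip
(ii) That (B) implies (A) follows from Theorem~\ref{thm:main} and \eqref{eq:rate}. Suppose that (A) holds and that (B) fails for some $H$. Take $\eta=1/m$ and $\lambda=N_0=m$. For each integer $m\ge2$ we obtain $(\beta,M)\in H$, $\theta\in\cS(\beta,M)$ and $N\ge m$, all depending on $m$, with
\begin{equation}\label{eq:gap}
|\theta_i|<a_i/m\qquad\text{for }N\le i\le N^m .
\end{equation}
Let
\[
\Delta=\frac{\log(1/c_0)}{\log N},\qquad a_i'=a_i(N/i)^\Delta=a_i(\beta+\Delta,M/c_0^2).
\]
There is a compact $H'\subset\cH$ that contains $H$ and the pairs $(\beta+\Delta,M/c_0^2)$ for all large $m$. Let $I_n$ and $c$ be given by (A) for $H'$.

Put $\theta^0=\min\{a,a'\}$. Since $c_0a'\le\theta^0\le a'$, properties (S1) and (S2) give $\theta^0\in\cS(\beta+\Delta,M/c_0^2)$. Fix an integer $t\ge2$, let $F=N^t$, and define
\[
\theta_i^\pm=\theta_i^0\quad(i\le F),\qquad\theta_i^\pm=\pm\sgn(l_i)a_i\quad(i>F).
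\]
We have $\theta_i^0=a_i$ for $i\le N$, and $\theta_i^0\ge c_0^ta_i$ for $N<i\le F$. If $m\ge\max\{t,c_0^{-t}\}$, then \eqref{eq:gap} shows that $|\theta_i|\le|\theta_i^\pm|\le a_i$ for all $i$. Hence $\theta^\pm\in\cS(\beta,M)$ by (S1).

Take $n=\lfloor\delta F^{2\beta+2p}\rfloor$, which tends to infinity with $m$. By \eqref{eq:sums} we can choose $\delta>0$, independent of $t$ and $m$, so that $\|(\theta^\pm-\theta^0)/\sigma\|_2\le1$. Lemma~\ref{lem:three} and \eqref{eq:sums} show that, with $\PP_{\theta^0}$-probability at least $\pi_\gamma-o(1)$,
\[
|I_n|\ge2\sum_{i>F}|l_i|a_i\ge c'n^{-\frac{\beta+q}{2\beta+2p}},
\]
where $c'>0$ does not depend on $t$. On the other hand, (A) at $\theta^0$ gives $|I_n|\le cn^{-(\beta+\Delta+q)/(2\beta+2\Delta+2p)}$ with probability tending to one. Consequently, as $m\to\infty$,
\[
\frac{c'}c\le\exp\Big(-\frac{(p-q)\Delta\log n}{2(\beta+p)(\beta+\Delta+p)}\Big)=c_0^{\,t(p-q)/(\beta+p)+o(1)} .
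\]
Since $q<p$ and $\beta$ is bounded, this is false for large $t$. \qed

\section{Proof of Corollary \ref{cor}}\label{sec:pcor}

By \eqref{eq:close} and \eqref{eq:loc}, $|\tilde\beta-\beta|\lesssim1/\log n$ on $\Omega_n$. In either part let $J$ be $\hat J$ with $\beta$ in place of $\tilde\beta$. On $\Omega_n$ we have $\hat J\asymp J$ and $\hat J^{\tilde\beta}\asymp J^\beta$, which gives the widths. It remains to bound the errors by a constant times the same rates.

(a) All the functionals satisfy $|l_i|\le Ri^{-1/2-q}$. So the truncation error is $O(J^{-\beta-q})$, and the noise is at most $R\sum_{i\le cJ}i^{-1/2-q}\sigma_i|Z_i|$ for a constant $c$. This sum has mean of order $J^{1/2+p-q}/\sqrt n\asymp J^{-\beta-q}$, and its standard deviation is smaller by a factor of order $J^{-1/2}$. Chebyshev's inequality completes the proof.

(b) The truncation error is $O(J^{1/2-\beta})$. For $m\le n$, the function $\sum_{i\le m}\sigma_iZ_i\varphi_i$ is a trigonometric polynomial of degree at most $m$. By Bernstein's inequality its supremum norm is at most twice its maximum modulus over $7m$ equidistant points. Take a union bound over these points and over $m\le n$. With probability tending to one, all these norms are $O(\sqrt{m^{1+2p}\log n/n})$. At $m=\hat J$ this is $O(J^{1/2-\beta})$. \qed

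\section{Appendix}

\begin{lemma}\label{lem:prior}
Let $L\in\cL$, and let $e,e'$ be positive sequences with $\sum_i|l_i|(e_i+e_i')<\infty$. Define $b,w,s$ from $e$ by \eqref{eq:w} and \eqref{eq:post}, and $b',w',s'$ likewise from $e'$. Put $u_i=l_iw_i$ and $v^2=\sum_iu_i^2\sigma_i^2$.
\begin{itemize}
\item[(a)] $\sum_i|l_i-u_i|e_i=b$ and $s^2=v^2+b^2=r_n^2(L,e)$.
\item[(b)] $r_n(L,e)=\max\{Lh:\|h/\sigma\|_2^2+\|h/e\|_\infty^2\le1\}$.
\item[(c)] If $\sup_i|\log(e_i'/e_i)|\le\delta$, then $|\log(b'/b)|\le\delta$, $|\log(s'/s)|\le\delta$ and $|\log(w_i'/w_i)|\le2\delta$ for all $i$.
\item[(d)] Let $c\ge1$ and $\delta\ge0$. If each $i$ satisfies $e_i\le ce_i'$ or $\sigma_i\le\delta e_i'$ or $e_i\le f_i$, then
\[
r_n(L,e)\le(c+\delta)\,r_n(L,e')+\|L\|/n .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The first identity in (a) is \eqref{eq:w}. We have $|l_i|w_i\sigma_i^2\le be_i$, with equality when $w_i<1$. Therefore $v^2\le s^2\le b\sum_i|l_i|e_i<\infty$, and
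\[
s^2-v^2=\sum_il_i^2\sigma_i^2w_i(1-w_i)=b\sum_i|l_i|(1-w_i)e_i=b^2 .
\]
Thus $r_n(L,e)\le s$. For $h$ in the set in (b) and any sequence $\tilde u$, the Cauchy--Schwarz inequality gives
\[
Lh\le\|\tilde u\sigma\|_2\|h/\sigma\|_2+\|(l-\tilde u)e\|_1\|h/e\|_\infty\le\big(\|\tilde u\sigma\|_2^2+\|(l-\tilde u)e\|_1^2\big)^{1/2}.
\]
So $Lh\le r_n(L,e)$. The choice $h_i=u_i\sigma_i^2/s$ has $Lh=s$, $\|h/\sigma\|_2=v/s$ and $\|h/e\|_\infty\le b/s$. This proves (a) and (b).

For (c), let $\Psi_e(b)$ be the right side of the first equation in \eqref{eq:w}, and put $x=\exp\delta$. Then $\Psi_{e'}(xb)\le x\Psi_e(b)=xb$, whence $b'\le xb$. By symmetry $b\le xb'$. The bound on the weights now follows from \eqref{eq:w}, and the bound on $s$ from (a) and \eqref{eq:r}.

For (d), take the maximizer $h$ for $e$. Obtain $h'$ from it by setting to zero the coordinates with $e_i\le f_i$. Then $Lh\le Lh'+\|L\|/n$. Since $|h_i|\le\sigma_i$, we have $\|h'/e'\|_\infty\le\max\{c\|h/e\|_\infty,\delta\}$. Hence $\|h'/\sigma\|_2^2+\|h'/e'\|_\infty^2\le c^2+\delta^2$, and (b) applied to $e'$ gives the result.
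\end{proof}

\begin{lemma}[cf.\ \cite{KL}]\label{lem:normal}
If $W$ is normal with $\EE W^2\le s^2$, and $\zeta\ge\sqrt3$, then $\PP(|W|>\zeta s)\le2\Phi(-\zeta)$.
\end{lemma}

\begin{proof}
We may assume that $\EE W^2=s^2=1$, and that $W$ has mean $\sin t$ and standard deviation $\cos t$ with $0\le t<\pi/2$; the degenerate case is trivial. The probability equals $g(t)=\Phi(-x_-)+\Phi(-x_+)$, where $x_\pm=(\zeta\pm\sin t)/\cos t$. With $y=\zeta\sin t$,
\[
g'(t)\cos^2t=\Phi'(x_-)(1-y)-\Phi'(x_+)(1+y),\qquad
\frac{\Phi'(x_-)}{\Phi'(x_+)}=\exp\Big(\frac{2y}{1-y^2/\zeta^2}\Big).
\]
Clearly $g'(t)\le0$ if $y\ge1$. If $y<1$ the same holds, because $\zeta^{2m}\ge3^m\ge2m+1$ gives
\[
\frac{2y}{1-y^2/\zeta^2}=2\sum_{m\ge0}\frac{y^{2m+1}}{\zeta^{2m}}\le2\sum_{m\ge0}\frac{y^{2m+1}}{2m+1}=\log\frac{1+y}{1-y}.
\]
Hence $g(t)\le g(0)=2\Phi(-\zeta)$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $\theta^0,\theta^+,\theta^-$ depend on $n$. Suppose that $\|(\theta^\pm-\theta^0)/\sigma\|_2\le1+o(1)$ and that the intervals $I_n$ satisfy $\PP_{\theta^\pm}(L\theta^\pm\notin I_n)\le\gamma+o(1)$. Then
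\[
\PP_{\theta^0}\big(|I_n|\ge|L\theta^+-L\theta^-|\big)\ge\pi_\gamma-o(1).
\]
\end{lemma}

\begin{proof}
By the Neyman--Pearson lemma for a Gaussian shift, $\PP_{\theta^0}(L\theta^\pm\notin I_n)\le\Phi(1-\zeta_\gamma)+o(1)$. So $I_n$ contains both points with probability at least $1-2\Phi(1-\zeta_\gamma)-o(1)=\pi_\gamma-o(1)$.
\end{proof}

\end{document}
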